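# Memory Makes Partitions Markov: Dimension-Free Reinforcement Learning for Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to enforce a signal temporal logic task on an unknown stochastic system in $\mathbb R^d$ that is seen through a partition with $k$ cells. A standard approach assumes that windows of $\tau$ consecutive cells form a Markov decision process. We prove that this holds up to an error exponentially small in $\tau$, once the windows also record recent inputs. The bound covers every measurable partition and every cell-feedback policy, and it does not depend on $d$. It requires nondegenerate Gaussian noise and a log-Sobolev inequality, which stable linear and contracting nonlinear systems satisfy. For fixed $k$, it follows that satisfaction probability and expected robustness can be maximized from polynomially many episodes in any dimension. Two constructions show that both the window length $k^{O(1)}\log(1/\varepsilon)$ and the episode count $(1/\varepsilon)^{k^{O(1)}}$ are optimal up to the power of $k$.

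## I. Introduction

Suppose that a system with unknown, noisy dynamics must carry out a timed task. For instance, a large team of robots may have to revisit a few configurations regularly while avoiding others. Jones, Aksaray, Kong, Schwager and Belta [1] proposed to write the task in signal temporal logic (STL), partition the state space, and learn on the *$\tau$-MDP*, whose states are the last $\tau$ cells visited (see also [2]). They assume that this model is Markovian, and they leave its formal connection to linear stochastic systems for future work.

The assumption generally fails, because old cells carry information about the position inside the current cell. The usual remedy is to refine the partition, but the size of a fine grid is exponential in the dimension. The alternative is to keep the partition and let memory do the work. This requires the conditional law of the state, called the *filter*, to forget the distant past.

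Banse et al. [3] study abstractions with memory for autonomous systems and bound the error in the state distribution at a given time. Kara and Yüksel [4] show that filter stability makes finite-window policies nearly optimal. General exponential rates come from Doeblin or Dobrushin conditions [5] or from observability [6]; see [7] for a recent review. These conditions do not give a dimension-free answer here. Even for $x_{t+1}=ax_t+w_t$, the transition laws from two typical states have overlap $e^{-\Omega(d)}$, and the observability condition of [6] fails as soon as a cell contains two states. The information argument of Sharan et al. [8] needs neither condition but gives only polynomial decay. The closest result is Whiteley's dimension-free contraction theorem [9], which requires linear dynamics and log-concave likelihoods, corresponding to convex cells.

In this paper we prove exponential, dimension-free forgetting for arbitrary cells, nonlinear dynamics and feedback. To our knowledge, this is the first such result. For $k$ cells, horizon $T$ and fixed system constants, we obtain the following.

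- A window of length $k^{O(1)}\log(T/\varepsilon)$ reproduces the law of the whole trace within $\varepsilon$, under all policies (Theorem 1).
- Near-optimal policies for both objectives of [1] can be learned from $(T/\varepsilon)^{k^{O(1)}}$ episodes (Theorem 2).
- A power of $k$ is necessary in both bounds (Theorems 3 and 4).

The proof plays hypercontractivity [10] against reverse hypercontractivity [11], [12]. Along a cell sequence that is not extremely unlikely, the first keeps the relevant functions spread out on average. The second forces the positive and negative parts of a spread-out function to cancel. Aida [13] used a related combination of integrability and positivity to obtain a spectral gap for a single semigroup. Here the operator changes at every step and is multiplied by the indicator of an arbitrary set.

## II. Signal Temporal Logic (STL)

An STL formula $\phi$ is built from predicates $f_j(x)\ge0$, $1\le j\le n_\phi$, using Boolean connectives and the time-bounded operators $F$ (eventually), $G$ (always) and $U$ (until). We assume that it reads only $x_0,\dots,x_T$. Its robustness $r$ is obtained from the numbers $\pm f_j(x_t)$ by minima and maxima [1].

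We use two consequences of these definitions. The event $r\ge c$ is determined by the indicators of $f_j(x_t)\ge c$ and $-f_j(x_t)\ge c$. Also, if the cells of a partition are Boolean combinations of predicates, every set of cell sequences of length $T+1$ is defined by a formula.

## III. Models for Reinforcement Learning

### A. Systems and partitions

Consider

$$x_{t+1}=\Phi_t(x_t,u_t)+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in Act .$$

The maps $\Phi_t$ are measurable. The $w_t$ are independent $N(0,I)$ vectors, independent of $x_0$. Any fixed positive definite noise covariance reduces to this case by a change of coordinates.

At each time, $\mathbb R^d$ is partitioned into at most $k$ Borel cells, and $\sigma_t$ is the cell containing $x_t$. The partition may vary with $t$. We take $|Act|\le m$ and $k,m\ge2$. A *policy* $\mu$ chooses $u_t$, possibly at random, from $(\sigma_{0:t},u_{0:t-1})$. The *trace* is $(\sigma_{0:T},u_{0:T-1})$.

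A law satisfies the log-Sobolev inequality $\mathrm{LSI}(\kappa)$ if

$$\mathrm{Ent}(g^2):=E[g^2\log g^2]-E[g^2]\log E[g^2]\le2\kappa\,E|\nabla g|^2$$

for smooth bounded $g$. A Gaussian law with covariance at most $\kappa I$ satisfies $\mathrm{LSI}(\kappa)$. The constant is preserved by products, adds under convolution, and is multiplied by $a^2$ under an $a$-Lipschitz map [14].

**Assumption 1.** There is $a\in(0,1)$ such that, for every deterministic input sequence and every $t$, the law of $\Phi_t(x_t,u_t)$ satisfies $\mathrm{LSI}(\kappa)$ with $\kappa=a^2/(1-a^2)$.

**Assumption 2.** $|\Phi_t(x,u)-\Phi_t(x,u')|\le b$ for all $t,x,u,u'$.

**Example 1.** If $x_0$ is deterministic, Assumption 1 holds in each of the following cases.

1. Every $\Phi_t(\cdot,u)$ is $a$-Lipschitz. This follows by induction from $a^2(\kappa+1)=\kappa$.
2. $\Phi_t(x,u)=Ax+Bu$ with $A$ Schur stable. Any positive $\kappa\ge\|\sum_{j\ge1}A^j(A^j)^\top\|$ works.
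3. $\Phi_t(x,u)=\mathrm{sat}(x)+Bu$, where $\mathrm{sat}$ clips each coordinate to $[-\rho,\rho]$. This models any number of integrators in a bounded arena and is not a strict contraction. The coordinates are independent, and a law on $[-\rho,\rho]$ convolved with $N(0,1)$ has an LSI constant depending only on $\rho$ [15].

Throughout, logarithms are natural, $\mathrm{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$, and

$$\beta=1-a,\qquad \theta=\beta/3,\qquad \ell=\big\lceil\theta^{-1}\log(1+2b^2/\theta)\big\rceil,\qquad \eta=(ek)^{-624/\beta^3}.$$

### B. The $\tau$-MDP

An input can move the state within a cell, so we add recent inputs to the states used in [1]. Fix a default input $u^\circ$.

**Definition 1.** The *window* at time $t$ is $(\sigma_{t-\tau+1:t},\,u_{t-\tau-\ell:t-1})$, with negative indices omitted. Its *reference experiment* runs the system in open loop, applying $u^\circ$ before time $t-\tau-\ell$ and the window's inputs afterwards. The *weight* of the window is the probability that this experiment produces the window's cells. The *window filter* $\tilde\Pi_t$ is the law of $x_t$ in this experiment, conditioned on those cells.

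**Definition 2.** The $\tau$-MDP $\mathcal M_\tau$ has the windows as states, and $\sigma_0$ has its true law. Under input $u$, the next cell is that of $\Phi_t(x,u)+w$ with $x\sim\tilde\Pi_t$. Transitions from windows of weight zero are arbitrary.

We write $\Pi_t$ for the true filter, the law of $x_t$ given $(\sigma_{0:t},u_{0:t-1})$.

## IV. Problem Formulation

The learner knows $a$ and $b$, but neither the maps $\Phi_t$ nor the law of $x_0$. It runs independent episodes and observes their traces.

**Problem 1 (Maximizing Probability of Satisfaction).** Suppose that the trace determines whether $\phi$ holds. Find a policy whose satisfaction probability is within $\varepsilon$ of $\sup_\mu\Pr^\mu[x_{0:T}\models\phi]$.

**Problem 2 (Maximizing Expected Robustness).** Suppose that $r$ is scaled or clipped to $[-1,1]$, and that the values $f_j(x_t)$ are also observed during training. Find a policy whose expected robustness is within $\varepsilon$ of $\sup_\mu E^\mu[r]$.

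Both objectives are evaluated on the continuous system. The suprema range over all cell-feedback policies, with unlimited memory. They do not range over policies that see the exact state.

## V. The $\tau$-MDP vs. the True System

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\tau\ge3/\beta$. For every policy and every $t$, with probability at least $1-e^{-\tau}$, the window has weight at least $(ek)^{-3\tau}$ and

$$\mathrm{TV}(\Pi_t,\tilde\Pi_t)\le2e^{-\eta\tau}.$$

Consequently, under every policy, the trace laws of the system and of $\mathcal M_\tau$ are within $3Te^{-\eta\tau}$ in total variation.

The proof rests on Proposition 4, for which we need three estimates on a single transition.

### A. One transition

Let $\gamma$ be the law of $x_t$ under a deterministic input sequence. Fix the next input $u$ and put $Pg(x)=E\,g(\Phi_t(x,u)+w)$. Norms and inner products are taken under $\gamma$ for functions of $x_t$, and under $\gamma P$ for functions of $x_{t+1}$. We write $\|g\|_q=(E|g|^q)^{1/q}$ for all $q\ne0$.

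**Proposition 1.** Let $g\ge0$ be bounded and let $p-1=a^2(q-1)$. Then $\|Pg\|_q\le\|g\|_p$ if $q>1$. Moreover,

$$\|Pg\|_{-\beta/a}\ge\|g\|_\beta. \tag{1}$$

*Proof.* We use Gross's computation [10] along the heat flow. First let $g$ be smooth, with bounded derivatives and $\inf g>0$. For $s\in[0,1]$, the law $\nu_s$ of $\Phi_t(x_t,u)+\sqrt s\,w$ satisfies $\mathrm{LSI}(\kappa+s)$. Put

$$g_s(z)=E\,g(z+\sqrt{1-s}\,w),\qquad q_s=1+\frac{\kappa(q-1)}{\kappa+s},$$

so that $q_0=q$ and $q_1=p$. We have $\partial_sg_s=-\frac12\Delta g_s$ and $q_s'=-(q_s-1)/(\kappa+s)$. Wherever $q_s\neq0$, differentiation gives

$$\frac{d}{ds}\log\|g_s\|_{L^{q_s}(\nu_s)}
=\frac{q_s-1}{\int g_s^{q_s}d\nu_s}\left[\frac12\int g_s^{q_s-2}|\nabla g_s|^2d\nu_s-\frac{\mathrm{Ent}_{\nu_s}(g_s^{q_s})}{(\kappa+s)q_s^2}\right].$$

The bracket is nonnegative by the LSI applied to $g_s^{q_s/2}$, and the norm extends continuously through $q_s=0$. So the norm is nondecreasing in $s$ if $q>1$ and nonincreasing if $q<1$. Its end values are $\|Pg\|_q$ and $\|g\|_p$. The choice $q=-\beta/a$ gives $p=\beta$.

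For general $g$, apply this to mollifications of $g+c$ with $c>0$. Bounded convergence applies because $P(x,\cdot)$ and $\gamma P$ have Lebesgue densities. Finally let $c\downarrow0$. ∎

Define the *spread ratio* $\mathrm{sp}(g)=\|g\|_3/\|g\|_1\ge1$, which is large when $g$ is concentrated on a small set. Let $P'$ be the kernel for an input $u'$. For $h\ge0$, let $K'h$ be the density of the measure $(h\gamma)P'$ with respect to $\gamma P$. When $u'=u$, we write $K$ for this operator, which is the adjoint of $P$.

**Proposition 2.** For nonzero bounded $g$ and nonzero $0\le h\in L^3$,

$$\|Pg\|_3\le\|g\|_3\,\mathrm{sp}(g)^{-\theta},\qquad
\|K'h\|_3\le e^{2b^2\mathbf 1[u'\ne u]}\,\|h\|_3\,\mathrm{sp}(h)^{-\theta}. \tag{2}$$

*Proof.* For $1\le p\le3$, interpolation gives

$$\|g\|_p\le\|g\|_3\,\mathrm{sp}(g)^{-(3/p-1)/2}.$$

By Proposition 1, $\|Pg\|_3\le\|g\|_{1+2a^2}$. For this $p$ the exponent $(3/p-1)/2$ equals $(1-a^2)/(1+2a^2)\ge\theta$, which proves the first bound.

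The likelihood ratio of $N(v,I)$ to $N(0,I)$ has $L^5$ norm $e^{2|v|^2}$. Hence, for bounded $g\ge0$, Hölder's inequality gives $P'g\le c\,(Pg^{5/4})^{4/5}$ with $c=e^{2b^2\mathbf 1[u'\ne u]}$. Proposition 1 with $p=6/5$ then yields

$$\|P'g\|_{(1+5a^2)/(4a^2)}\le c\,\|g\|_{3/2}.$$

By duality, $\|K'h\|_3\le c\|h\|_p$ with $p=(1+5a^2)/(1+a^2)$. The interpolation exponent is now $(1-a^2)/(1+5a^2)\ge\theta$. ∎

**Proposition 3 (cancellation).** Let $g,h$ be as in Proposition 2 and put $M=\mathrm{sp}(h)\,\mathrm{sp}(g)$. If $\langle h,Pg\rangle=0$, then

$$\langle h,|Pg|\rangle\le\big(1-(2M)^{-16/\beta^2}\big)\langle h,P|g|\rangle .$$

*Proof.* Normalize $\|h\|_1=\|g\|_1=1$. Put $q=-\beta/a$ and $D=\langle h,P|g|\rangle$. Hölder's inequality gives $\|f\|_1^{3-\beta}\le\|f\|_\beta^{2\beta}\|f\|_3^{3-3\beta}$, so

$$\|f\|_\beta\ge(\|f\|_1/c)^{2/\beta}\quad\text{whenever }\|f\|_1\le1\le c\text{ and }\|f\|_3\le c. \tag{3}$$

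Since $1/\beta+1/q=1$, the reverse Hölder inequality gives $\langle h,V\rangle\ge\|h\|_\beta\|V\|_q$ for $V\ge0$. With (1) and (3), it follows that $D\ge M^{-2/\beta}$. Also $D\le\|h\|_3\|g\|_{3/2}\le M$.

We next show that both signs of $g$ carry mass. By hypothesis,

$$D/2=\langle h,Pg^\pm\rangle\le\|h\|_3\|g^\pm\|_{3/2}\le\|h\|_3\|g\|_3^{1/2}\|g^\pm\|_1^{1/2}\le M\|g^\pm\|_1^{1/2}.$$

Thus $\|g^\pm\|_1\ge(2M)^{-6/\beta}$, and (3) gives $\|h\|_\beta\|g^\pm\|_\beta\ge(2M)^{-14/\beta^2}$.

Let $V=\min(Pg^+,Pg^-)$. Because $q<0$, we have $V^q\le(Pg^+)^q+(Pg^-)^q$. By (1), $\|V\|_q\ge2^{-1/\beta}\min_\pm\|g^\pm\|_\beta$. Therefore

$$\langle h,V\rangle\ge(2M)^{-15/\beta^2}\ge(2M)^{-16/\beta^2}D.$$

The identity $|Pg|=P|g|-2V$ finishes the proof. ∎

### B. Forgetting along a sequence of cells

Take $n$ consecutive steps of an open-loop run, with laws $\gamma_0,\dots,\gamma_n$, kernels $P_1,\dots,P_n$ and adjoints $K_1,\dots,K_n$. Fix Borel sets $C_1,\dots,C_n$. Start these steps from $f\gamma_0$, where $f$ is a probability density. Let $Z(f)$ be the probability of being in $C_i$ after step $i$ for every $i$, and let $\pi_f$ be the law of the last state conditioned on this event.

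**Proposition 4.** Let $L\ge1$. If $f$ and $f'$ satisfy $\|f\|_3\le e^{Ln}Z(f)$ and $\|f'\|_3\le e^{Ln}Z(f')$, then

$$\mathrm{TV}(\pi_f,\pi_{f'})\le2\exp\big(-n\,e^{-208L/\beta^3}\big).$$

*Proof.* Fix a Borel set $B$. Put $\bar\pi=(\pi_f+\pi_{f'})/2$ and $C_0=\mathbb R^d$. Define a positive function running forward and a signed function running backward:

$$h_0=\frac{f}{2Z(f)}+\frac{f'}{2Z(f')},\qquad h_i=\mathbf 1_{C_i}K_ih_{i-1},$$

$$g_n=\mathbf 1_{C_n}\big(\mathbf 1_B-\bar\pi(B)\big),\qquad g_{i-1}=\mathbf 1_{C_{i-1}}P_ig_i .$$

Then $\|h_0\|_3\le e^{Ln}$, $h_n\gamma_n=\bar\pi$ and $|g_i|\le1$. Both $h_i$ and $g_i$ vanish outside $C_i$. By adjointness, $\langle h_{i-1},P_ig_i\rangle=\langle h_n,g_n\rangle=0$ for all $i$. For the same reason, $D_i=\langle h_i,|g_i|\rangle$ satisfies

$$D_{i-1}=\langle h_{i-1},|P_ig_i|\rangle,\qquad D_i=\langle h_{i-1},P_i|g_i|\rangle,\qquad D_n\le1 .$$

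We have $\langle f,g_0\rangle/Z(f)=\pi_f(B)-\bar\pi(B)$, and likewise for $f'$. So $|\pi_f(B)-\pi_{f'}(B)|\le2D_0$, and it suffices to bound $D_0$.

*Case 1:* $\|g_0\|_1\le e^{-3Ln}$. Then $D_0\le\|h_0\|_3\|g_0\|_1^{2/3}\le e^{-Ln}\le e^{-n}$, which is enough.

*Case 2:* $\|g_0\|_1>e^{-3Ln}$. Now all $g_i$ and $h_i$ are nonzero. Multiplying by an indicator cannot increase a norm, so the bounds (2) telescope:

$$\theta\sum_{i=1}^n\log\mathrm{sp}(h_{i-1})\le\log\frac{\|h_0\|_3}{\|h_n\|_3}\le Ln,\qquad
\theta\sum_{i=1}^n\log\mathrm{sp}(g_i)\le\log\frac{\|g_n\|_3}{\|g_0\|_3}\le3Ln .$$

Let $M_i=\mathrm{sp}(h_{i-1})\,\mathrm{sp}(g_i)$. The average of $\log(2M_i)$ is at most $\log2+12L/\beta\le13L/\beta$. Proposition 3 and Jensen's inequality give

$$D_0\le\exp\Big(-\sum_{i=1}^n(2M_i)^{-16/\beta^2}\Big)\le\exp\big(-n\,e^{-208L/\beta^3}\big).\qquad∎$$

### C. Proof of Theorem 1

Let $p_i$ be the conditional probability of the observed cell $\sigma_i$ given $(\sigma_{0:i-1},u_{0:i-1})$. For $c\in[0,1]$, concavity shows that the conditional expectation of $p_i^{-c}$ is at most $k^c$. Hence, for deterministic $c_i\in[0,1]$ and any policy,

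$$E\prod_ip_i^{-c_i}\le k^{\sum_ic_i}. \tag{4}$$

If $t<\tau$, the window is the whole history. Then $\tilde\Pi_t=\Pi_t$, the weight is $\prod_{i\le t}p_i$, and the claim follows from (4) and Markov's inequality.

Otherwise put $t_0=t-\tau$ and

$$c_i=(1-\theta)^{\max(t_0-i,0)},\qquad W=\sum_{i=0}^tc_i\log(1/p_i).$$

Since $\sum_ic_i\le\tau+1/\theta\le2\tau$, (4) shows that $W\le2\tau\log k+\tau$ with probability at least $1-e^{-\tau}$. Fix a history with this property. The rest of the argument is deterministic.

Let $\varphi_i$ be the density of $\Pi_i$ with respect to the law of $x_i$ in the reference experiment of the window at time $t$. We have $\|\varphi_0\|_3\le1/p_0$. Bayes' rule gives $\varphi_{i+1}=\mathbf 1_{\sigma_{i+1}}K'\varphi_i/p_{i+1}$, where $K'$ compares the actual input with the reference input. These inputs agree for $i\ge t_0-\ell$. Since $\|\varphi_i\|_1=1$, (2) gives

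$$\log\|\varphi_{i+1}\|_3\le(1-\theta)\log\|\varphi_i\|_3+\log(1/p_{i+1})+2b^2\,\mathbf 1[i<t_0-\ell].$$

When this is unrolled to time $t_0$, the last terms contribute at most $2b^2(1-\theta)^\ell/\theta\le1$.

Apply the notation of Section V-B to the last $\tau$ steps and their observed cells, with $f=\varphi_{t_0}$. Then $\pi_f=\Pi_t$, $\pi_1=\tilde\Pi_t$, $Z(f)=\prod_{t_0<i\le t}p_i$, and $Z(1)$ is the weight of the window. We obtain

$$\|f\|_3/Z(f)\le e^{1+W}\le(ek)^{2\tau},\qquad 1/Z(1)\le(ek)^{3\tau}. \tag{5}$$

The second bound follows from the first and Hölder's inequality $Z(f)\le\|f\|_3Z(1)^{2/3}$. Proposition 4 with $n=\tau$ and $L=3\log(ek)$ proves the filter bound.

Finally, couple the system and $\mathcal M_\tau$ step by step until their traces differ. The laws of the next cell are images of $\Pi_t$ and $\tilde\Pi_t$ under the same kernel. The first disagreement therefore occurs at any given step with probability at most $e^{-\tau}+2e^{-\eta\tau}$. Summing over the $T$ steps completes the proof. ∎

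### D. Convex cells

For linear dynamics and convex cells, Whiteley's contraction mechanism [9] can replace Proposition 4, and the window becomes much shorter.

**Proposition 5.** Let $\Phi_t(x,u)=Ax+Bu$ with $\|A\|\le a$, let $x_0$ be deterministic, and let all cells be convex. Then the trace error in Theorem 1 is at most $T\big(e^{-\tau}+6a^\tau\sqrt{\tau\log(ek)/\beta}\big)$.

*Proof.* Fix a history satisfying (5) and condition on the window's cells. Each transition of the conditioned chain is $N(Ax+Bu,I)$ reweighted by a function of the next state $x'$. That function is log-concave by Prékopa's theorem, so the transition law has Poincaré constant at most $1$ by the Brascamp–Lieb inequality [14]. Thus $\nabla_xE[g(x')\mid x]=A^\top\mathrm{Cov}(x',g(x'))$ has norm at most $a\,\mathrm{Lip}(g)$.

The probability that $\sigma_{t+1}$ lies in a given set is $1$-Lipschitz in $x_t$. Its conditional expectation is therefore an $a^\tau$-Lipschitz function of $x_{t_0}$. The two predictions integrate this function against two conditional laws of $x_{t_0}$.

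By (5), both laws have densities of $L^3$ norm at most $(ek)^{3\tau}$ with respect to the reference law. Their relative entropies are thus at most $H=\frac92\tau\log(ek)$. The reference law is Gaussian with covariance at most $I/\beta$, so Talagrand's inequality [14] places each law within Wasserstein distance $\sqrt{2H/\beta}$ of it. The predictions differ by at most $2a^\tau\sqrt{2H/\beta}$, and we couple as before. ∎

## VI. Control Synthesis from Episodes

### A. Learning the $\tau$-MDP

For $\varepsilon,\delta\in(0,1)$, set

$$\tau=\Big\lceil\frac1\eta\log\frac{12T}\varepsilon\Big\rceil,\quad \zeta=\frac{\varepsilon(ek)^{-3\tau}}{12T},\quad N_0=Tm^{\tau+\ell+1},\quad N_1=\Big\lceil\frac{k^{\tau+1}+\log(N_0/\delta)}{\zeta^2}\Big\rceil .$$

**Algorithm 1.**

1. For each $t<T$ and each input word $u_{t-\tau-\ell:t}$, run $N_1$ episodes that apply this word and use $u^\circ$ at all other times.
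2. Record the empirical law of $\sigma_{t-\tau+1:t+1}$ in each experiment.
3. Let $\hat{\mathcal M}_\tau$ have the empirical conditional laws of $\sigma_{t+1}$ as transitions, with arbitrary values at unseen windows. Take its initial law from an experiment with $t=0$.
4. Return a policy that maximizes the probability of $\phi$ in $\hat{\mathcal M}_\tau$.

### B. Number of episodes

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 solves Problem 1 with probability at least $1-\delta$, using at most

$$(2+b)^{C(\log m)/\beta}\,(2T/\varepsilon)^{\,k^{C/\beta^3}\log m}\,\log(2/\delta) \tag{6}$$

episodes, where $C$ is an absolute constant. The same episodes serve all formulae determined by the trace. Problem 2 can be solved within the bound (6) with $k$ replaced by $4^{n_\phi}k$.

*Proof.* There are at most $N_0$ experiments, each with at most $k^{\tau+1}$ outcomes. By Hoeffding's inequality and a union bound over sets of outcomes, all empirical laws are within $\zeta$ in total variation with probability at least $1-\delta$. Assume that this happens.

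At a window of weight at least $(ek)^{-3\tau}$, the estimated transition is then within $2\zeta(ek)^{3\tau}=\varepsilon/(6T)$ of the transition of $\mathcal M_\tau$. By Theorem 1 and the coupling in its proof, the trace laws of $\hat{\mathcal M}_\tau$ and of the system differ, under every policy, by at most

$$\zeta+3Te^{-\eta\tau}+\varepsilon/6\le\varepsilon/2 .$$

A maximizer in the model is therefore $\varepsilon$-optimal in the system. Substituting $\tau$ and $\ell$ into $N_0N_1$ gives (6).

For Problem 2, let $J=\lceil8/\varepsilon\rceil$ and $c_i=-1+2i/J$. The variable

$$-1+\frac2J\sum_{i=1}^J\mathbf 1[r\ge c_i]$$

is within $\varepsilon/4$ of $r$. For each $i$ separately, refine the partition by the indicators of $\pm f_j\ge c_i$. The refinement has at most $4^{n_\phi}k$ cells, and its trace determines whether $r\ge c_i$. Learn its trace laws to accuracy $\varepsilon/8$ with failure probability $\delta/J$.

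Every original policy is also a policy for each refinement. We thus estimate $E^\mu[r]$ within $\varepsilon/2$, uniformly in $\mu$. Maximizing the estimate over the original policies solves Problem 2. The extra factors are absorbed into $C$. ∎

For Problem 1 and the fragment of [1], Step 4 is also efficient. There $\phi$ applies $F$ or $G$ to a formula $\psi$ that is decided by $\tau_\psi$ consecutive cells. Backward induction needs only the window, the last $\tau_\psi$ cells, and one bit recording whether $\phi$ is already decided. Its running time is polynomial in (6) and $k^{\tau_\psi}$. For Problem 2 we claim only the bound on episodes.

## VII. Case Studies

We now show that a power of $k$ is needed in Theorems 1 and 2. Both constructions hide a global sign, a device familiar from examples of filter instability [16].

Fix $a\in(0,1)$ and put $\alpha=\frac2\pi\arcsin a$. Take an odd integer $D$ large enough that $\lambda=e^{-\alpha^2D/2}\le1/10$. The partitions below have $k\le2^{D+1}$ cells, so

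$$1/\lambda\ge(k/2)^{\alpha^2/2}.$$

Let $v_{t+1}=av_t+w_t$ be stationary in $\mathbb R^D$. Let $S_t\in\{\pm1\}^D$ be its sign vector and put $\chi_t=\operatorname{sign}(S_{t-1}\cdot S_t)$. The coordinatewise products of $S_{t-1}$ and $S_t$ are independent with mean $\alpha$, so Hoeffding's inequality gives $E\chi_t\ge1-2\lambda$.

By reversibility, the operator $\Lambda g(v)=E[\chi_1g(v_1)\mid v_0=v]$ is self-adjoint. Jensen's inequality for its spectral measure gives, for even $n$,

$$E[\chi_1\cdots\chi_n]=\langle1,\Lambda^n1\rangle\ge\langle1,\Lambda1\rangle^n\ge(1-2\lambda)^n. \tag{7}$$

An observer who sees $S_0$, and afterwards only the pairs $\{\pm S_t\}$, can track the sign. Let $\hat S_0=S_0$, and let $\hat S_t$ be the member of $\{\pm S_t\}$ with positive inner product with $\hat S_{t-1}$. Then $\hat S_t=\chi_1\cdots\chi_tS_t$.

### A. Case Study 1: Length of the window

**Theorem 3.** There is an autonomous, time-invariant linear system with $\|A\|=a$, satisfying Assumption 1, and a fixed partition with $3\cdot2^{D-1}$ cells, with the following property. For every $\tau$ and every $T\ge\tau+2$, each Markov chain of order $\tau$, even a time-varying one, is at total variation distance at least

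$$\tfrac14\lambda^2(1-3\lambda)^{\tau+2}$$

from the law of $\sigma_{0:T}$. In particular, accuracy $\varepsilon\le\lambda^4/16$ on such horizons requires $\tau+2\ge\log(1/\varepsilon)/(8\lambda)$.

*Proof.* Append to $v_t$ a coordinate $z_t$ of fresh $N(0,1)$ noise. Call time $t$ *flagged* if $z_t$ exceeds its upper $\lambda$-quantile. The cell reports the flag, together with $S_t$ at flagged times and $\{\pm S_t\}$ at other times.

Choose an even $n\in\{\tau+1,\tau+2\}$. Let $\Omega$ be the event that time $0$ is flagged and times $1,\dots,n-1$ are not. On $\Omega$, let $Y(\sigma)=\operatorname{sign}(\hat S_{n-1}\cdot S)$ if $\sigma$ is a flagged cell reporting $S$, and let $Y(\sigma)=0$ otherwise. If $Q$ is the chain's transition law at time $n$, put

$$\Psi=\mathbf 1_\Omega\Big(Y(\sigma_n)-\sum_\sigma Q(\sigma\mid\sigma_{n-\tau:n-1})\,Y(\sigma)\Big)\in[-2,2].$$

Under the chain, $E\Psi=0$. Under the system, the symmetry $v\mapsto-v$ preserves $\Omega$ and the unflagged cells $\sigma_{n-\tau:n-1}$, but negates the function $Y$. The subtracted term therefore has mean zero. By (7),

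$$E\Psi=\lambda^2(1-\lambda)^{n-1}E[\chi_1\cdots\chi_n]\ge\lambda^2(1-3\lambda)^{\tau+2}.$$

Dividing by the range of $\Psi$ gives the distance bound. The last claim follows from $-\log(1-3\lambda)\le4\lambda$. ∎

### B. Case Study 2: Number of episodes

The next bound applies to every learner, whether or not it uses windows. It embeds a combination lock, as in [17], in the hidden sign.

**Theorem 4.** Let $T\ge8$ be even and $\varepsilon=(1-2\lambda)^T/8$. There is a family of instances of Problem 1 satisfying Assumptions 1 and 2, with $m=2$, $k=2^D$ and $b=O(\sqrt{(D+T)/\beta})$, on which success probability $1/2$ requires at least

$$2^{T-3}\ge\tfrac18(8\varepsilon)^{-1/(5\lambda)}$$

episodes.

*Proof.* Let $u^*\in\{0,1\}^T$ be a secret word and put $R^2=4(D+2T)/(1-a^2)$. With $z_t$ and the stationary start as above, let

$$v_{t+1}=a\,\xi_tv_t+w_t,\qquad
\xi_t=\begin{cases}\operatorname{sign}z_t&\text{if }u_t\ne u_t^*\text{ and }|v_t|\le R,\\ 1&\text{otherwise.}\end{cases}$$

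The flip preserves the stationary Gaussian law, so Assumption 1 holds. Assumption 2 holds with $b=2R$. The cell reports $S_t$ at times $0$ and $T$, and $\{\pm S_t\}$ in between. The task is $S_T=\hat S_T$. It is a set of cell sequences and hence an STL specification.

Put $\Xi_t=\xi_0\cdots\xi_{t-1}$. The process $v'_t=\Xi_tv_t$ is the stationary chain without flips, and it is independent of $z$. The cells before time $T$, and therefore all inputs, depend only on $v'$ and the policy's randomness. The task holds exactly when $\Xi_T\chi_1\cdots\chi_T=1$, with $\chi_t$ computed from $v'$. By (7), playing $u^*$ succeeds with probability at least $\frac12+4\varepsilon$.

Given $v'$ and the inputs, $\Xi_T$ is a fair sign unless the input word is $u^*$ or $\max_{t<T}|v'_t|>R$. By Chernoff's bound, the latter event has probability at most $T2^{D/2}e^{-D-2T}\le2^{-T}$. Any policy therefore succeeds with probability at most

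$$\tfrac12+\Pr[u_{0:T-1}=u^*]+2^{-T}.$$

Since $\lambda\le1/10$ and $T\ge8$, we have $1/\varepsilon\le2^{T-2}$. So an $\varepsilon$-optimal policy plays $u^*$ with probability at least $\varepsilon$. For a given policy, the list of words played this often has at most $1/\varepsilon$ entries and does not depend on the secret.

Now draw $u^*$ uniformly. Couple $N$ training episodes to a simulation in which $\Xi_T$ is always a fresh fair sign. The simulation is independent of $u^*$. The two runs agree until an episode plays $u^*$ or leaves the ball of radius $R$, which happens with probability at most $2N2^{-T}$. The learner thus succeeds with probability at most $(2N+1/\varepsilon)2^{-T}$, and this forces $N\ge2^{T-3}$. Finally, $-\log(1-2\lambda)\le3\lambda$ gives $2^T\ge(8\varepsilon)^{-1/(5\lambda)}$. ∎

For fixed $k$, both $T$ and $b^2$ in this family are $O(\log(1/\varepsilon))$. The exponent of $1/\varepsilon$ in (6) must therefore grow like a power of $k$.

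## VIII. Conclusions and Future Work

We showed that the Markov assumption behind the $\tau$-MDP holds with exponentially small error for every partition of a log-Sobolev system with Gaussian noise. For fixed system constants, the worst-case window length is $k^{\Theta(1)}\log(1/\varepsilon)$, and the worst-case exponent of $1/\varepsilon$ in the number of episodes is $k^{\Theta(1)}$. The state dimension enters neither bound.

The constants in the general bound are too large for practical use, and the best dependence on $\beta$ remains open. The systems of Theorem 4 are time-varying and discontinuous. It remains open whether time-invariant linear systems can be learned from a number of episodes that is also polynomial in $k$.
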